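# Sharp Worst-Case Aerodynamic Margins for the Tip Control of a Lightly Damped Nonhomogeneous Flexible Wing

Claude

*Autonomous unpublished manuscript*

**Abstract**—This note determines how large the aerodynamic coefficients of a nonhomogeneous flexible wing may be before control from the tip fails. The wing is the linear beam–string model of Lhachemi, Saussié, and Zhu, with exactly compensated store inertia. Its structural coefficients are measurable functions between fixed bounds that allow some variation in torsion, its aerodynamic coefficients have arbitrary signs, and its Kelvin–Voigt damping is of order $\eta$. As $\eta\to0$, the worst-case margin of their proportional-derivative law, for fixed positive gains, is asymptotic to $\eta\log^2(1/\eta)/(2\kappa l)^2$. Here $l$ is the span and $\kappa$ is determined explicitly by the bounds. No single linear time-invariant tip controller achieves a larger leading term. This term is multiplied by exactly 4 if such a controller may depend on the structure, and by exactly 16 if it may also depend on the aerodynamic coefficients. Above the last threshold, a wing is constructed that no tip input can stabilize.

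**Index Terms**—Distributed parameter systems, Flexible structures, Fundamental limitations, Robust stabilization.

## I. Introduction

Boundary control of flexible wings described by coupled Partial Differential Equations (PDEs) has been studied by several Lyapunov-based methods. These include adaptive designs [3] and proportional-derivative (PD) tip feedback for homogeneous wings [2]. In [1], Lhachemi, Saussié, and Zhu treated wings whose parameters are arbitrary bounded functions of the spanwise position. They proved exponential stability and disturbance estimates under a structural assumption. For constant coefficients, Zheng *et al.* [4] later removed the derivative of the disturbance from such estimates.

The sufficient conditions of [1], [4] ask the structural damping to dominate the aerodynamic terms. In particular, for Kelvin–Voigt coefficients of order $\eta$, the assumption of [1, Sec. V] forces the aerodynamic pitch-rate coefficient to be $O(\eta)$. It does not involve the feedback gains, which may even be zero. It thus leaves open how much the feedback enlarges the range of admissible loads, and how much a better controller could add.

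The contribution of this note is to answer both questions, with sharp constants, in the limit $\eta\to0$. We consider the worst case over measurable structural coefficients between fixed bounds, with some variation allowed in torsion, and over aerodynamic coefficients of either sign. As in [1], the store inertia is compensated exactly. The largest admissible bound on the aerodynamic coefficients is asymptotic to the following multiple of $\eta\log^2(1/\eta)/(2\kappa l)^2$.

| The design may use | Multiple | Reached by | Not exceeded by |
|---|---|---|---|
| only the bounds | 1 | the PD law of [1] | any linear time-invariant tip feedback |
| the structural coefficients | 4 | finite-dimensional tip feedback | any linear time-invariant tip feedback |
| all coefficients | 16 | finite-dimensional tip feedback | any tip input |

For a homogeneous structure, the margin of the PD law stays bounded away from zero. These limits are therefore caused by nonhomogeneity.

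The underlying phenomenon, the trapping of waves by oscillating coefficients, is well known. It destroys boundary observability, as shown by Avellaneda, Bardos, and Rauch [5] and by Castro and Zuazua [6]; see also [7]. Sauter and Torres [8] obtained exponential resolvent bounds and resonant examples for layered media. Optimal layered resonators are studied in [9], [10]. Those works concern a scalar wave equation and do not address the stabilization of unstable modes.

We also borrow two methods. The trapping rate is computed by the classical worst-case analysis of planar switched systems, surveyed in [11]. The use of omitted-value theorems to obstruct simultaneous stabilization comes from Blondel, Gevers, Mortini, and Rupp [12]. To our knowledge, the three thresholds are new.

Section II collects notations and standard facts. Section III presents the model and the main theorem. Well-posedness and spanwise estimates are treated in Section IV. The stabilizing controllers are obtained in Section V and the matching counterexamples in Section VI. Section VII concludes.

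## II. Notations and Preliminaries

The open right half-plane is $\mathbb C_+$, and $\Lambda\triangleq\log(1/\eta)$. All statements are made for sufficiently small $\eta$. Constants $C$ and terms $o(1)$ are uniform over the wings and frequencies under consideration, and $X\asymp Y$ means $Y/C\le X\le CY$.

We write $X\preceq Y$ if, for every $\varepsilon>0$, the inequality $X\le\eta^{-\varepsilon}Y$ holds uniformly once $\eta$ is small. In particular, powers of $\Lambda$ and $e^{C\Lambda^{3/4}}$ are $\preceq1$.

For an operator-valued function $R$, holomorphic in $\mathbb C_+$ and continuous on $\overline{\mathbb C}_+$, let
$$\|R\|_*\triangleq\sup_{s\in\overline{\mathbb C}_+}|1+s|\,\|R(s)\|.$$
When finite, this supremum can be computed on $\mathrm i\mathbb R$, by the maximum principle.

Let $\mathbb A$ be the set of scalar functions that are holomorphic in $\mathbb C_+$, continuous on $\overline{\mathbb C}_+$, real on the real axis, and zero at infinity. The following facts are standard.

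**(F1)** Stable, strictly proper, real rational functions are uniformly dense in $\mathbb A$. This is the density of polynomials in the disc algebra.

**(F2)** Let $\mathcal V\subset\mathcal H\subset\mathcal V'$ be a Gelfand triple. If $-\mathcal A:\mathcal V\to\mathcal V'$ is bounded, and coercive after a shift, then $\mathcal A$ generates an analytic semigroup on $\mathcal H$. Its growth bound therefore equals its spectral bound. Moreover, $\|(s-\mathcal A)^{-1}\|_{\mathcal V'\to\mathcal H}\to0$ as $s\to\infty$ in $\overline{\mathbb C}_+$ [13, Sec. 3.6].

**(F3)** (Schottky's theorem [14, Ch. XII].) If a holomorphic function on a disc omits $0$ and $1$ and has modulus at most $M$ at the center, then it is bounded on the concentric disc of half the radius by a constant depending only on $M$.

## III. Problem Formulation and Main Result

### A. Flexible wing model

All quantities are dimensionless. In the model of [1], the bending and twisting displacements satisfy, for $y\in(0,l)$,
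$$
\begin{aligned}
\rho\omega_{tt}+(EI\omega_{yy}+\eta_\omega EI\omega_{tyy})_{yy}&=\rho(\alpha_\omega\phi+\beta_\omega\phi_t+\gamma_\omega\omega_t),\\
I_w\phi_{tt}-(GJ\phi_y+\eta_\phi GJ\phi_{ty})_y&=I_w(\alpha_\phi\phi+\beta_\phi\phi_t+\gamma_\phi\omega_t).
\end{aligned}\tag{1}
$$
At the root, $\omega=\omega_y=\phi=0$. At the tip,
$$
\begin{gathered}
EI\omega_{yy}+\eta_\omega EI\omega_{tyy}=0,\qquad (EI\omega_{yy}+\eta_\omega EI\omega_{tyy})_y=-u_1,\\
GJ\phi_y+\eta_\phi GJ\phi_{ty}=u_2 .
\end{gathered}\tag{2}
$$
The inputs $u_1=L_{\rm tip}-m_s\omega_{tt}(l,\cdot)$ and $u_2=M_{\rm tip}-J_s\phi_{tt}(l,\cdot)$ are the tip force and moment net of the store inertia. The output is $z=(\omega(l,\cdot),\phi(l,\cdot))$.

We call $(\rho,EI,I_w,GJ,\eta_\omega,\eta_\phi)$ a *structure*. A *wing* is a structure together with six real aerodynamic coefficients in $L^\infty(0,l)$.

**Assumption III.1.** The structural coefficients are measurable. The functions $\rho$ and $EI$ take values in fixed compact intervals of $(0,\infty)$. The pair $(a,b)\triangleq(1/GJ,I_w)$ takes values in a fixed rectangle
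$$\mathcal R=[a_-,a_+]\times[b_-,b_+]\subset(0,\infty)^2$$
that is not a single point. Finally, $\eta\le\eta_\omega,\eta_\phi\le C_0\eta$ for a fixed $C_0\ge1$.

### B. Boundary control laws

The law of [1] reads
$$u_j=-k_j(\dot z_j+\epsilon_jz_j),\qquad j=1,2.\tag{3}$$
We allow any $\epsilon_j\in[0,1]$, which for small $\eta$ covers the values used there. A *finite-dimensional tip controller* is a real system
$$\dot x_K=A_Kx_K+B_Kz,\qquad u_j=-k_j(\dot z_j+\epsilon_jz_j)+(C_Kx_K)_j,\tag{4}$$
with $k_j\ge0$.

For the negative results we admit a larger class. A *linear tip controller* is a relation
$$N_u(s)u+N_z(s)z=0,\tag{5}$$
where $N_u,N_z$ are $2\times2$ matrix functions holomorphic in $\mathbb C_+$. Through left coprime factorizations, this covers (4), as well as controllers with delays or acceleration feedback.

A *growing mode* is a nonzero solution of (1)–(2), proportional to $e^{st}$ with $s\in\mathbb C_+$, whose amplitudes satisfy (5). Stability requires that there be none.

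### C. System in abstract form

Let $H_1=L^2(\rho\,dy)$ and $H_2=L^2(I_w\,dy)$, with norms $\|\cdot\|$. Let
$$V_1=\{f\in H^2(0,l):f(0)=f'(0)=0\},\qquad V_2=\{h\in H^1(0,l):h(0)=0\},$$
with $\|f\|_V^2=\int EI|f''|^2$ and $\|h\|_V^2=\int GJ|h'|^2$. Put $V=V_1\times V_2$ and $H=H_1\times H_2$.

The spaces are complex. The pairing $\langle\cdot,\cdot\rangle$ extends the weighted *bilinear* product of $H_j$, and transposes refer to it. Operator norms are taken in $H_j$ unless indicated.

Define $K_j,D_j:V_j\to V_j'$ by
$$\langle K_1f,\psi\rangle=\int EIf''\psi'',\qquad \langle K_2h,\psi\rangle=\int GJh'\psi',$$
and by the same integrals with the extra factors $\eta_\omega$ and $\eta_\phi$, respectively. Let $B_j\in V_j'$ be evaluation at $l$, and $B=\operatorname{diag}(B_1,B_2)$.

With $q=(\omega,\phi)$, the weak form of (1)–(2) is $\ddot q+\mathcal D\dot q+\mathcal Kq=Bu$, where
$$
\begin{gathered}
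\mathcal P(s)\triangleq s^2+s\mathcal D+\mathcal K=\operatorname{diag}(P_1(s),P_2(s))-\mathcal M(s),\\
P_j(s)=s^2+sD_j+K_j,\qquad
\mathcal M(s)=\begin{pmatrix}s\gamma_\omega&\alpha_\omega+s\beta_\omega\\ s\gamma_\phi&\alpha_\phi+s\beta_\phi\end{pmatrix}.
\end{gathered}
$$
If the aerodynamic coefficients are bounded by $\delta$, each entry of $\mathcal M(s)$ is bounded by $\delta|1+s|$ on $\overline{\mathbb C}_+$. Transposition leaves $P_j$ and the diagonal of $\mathcal M$ unchanged. It exchanges the other two entries, up to the bounded factors $(I_w/\rho)^{\pm1}$.

### D. Main result

Let $\kappa$ be the solution of
$$\int_0^\pi\Upsilon_\kappa(\vartheta)\,d\vartheta=0,\qquad 
\Upsilon_\kappa(\vartheta)\triangleq\max_{(a,b)\in\mathcal R}\frac{(a-b)\sin\vartheta\cos\vartheta-\kappa}{a\cos^2\vartheta+b\sin^2\vartheta}.\tag{6}$$
At $\kappa=0$ the integral equals $\frac12\log\frac{a_+b_+}{a_-b_-}>0$. Its difference quotients in $\kappa$ lie between $-\pi/\sqrt{a_-b_-}$ and $-\pi/\sqrt{a_+b_+}$. Hence $\kappa$ exists, is unique, and satisfies
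$$\frac{\sqrt{a_-b_-}}{2\pi}\log\frac{a_+b_+}{a_-b_-}\le\kappa\le\frac{\sqrt{a_+b_+}}{2\pi}\log\frac{a_+b_+}{a_-b_-}.$$
For $c>0$, define
$$\nu_c\triangleq\frac{c\Lambda}{2\kappa l},\qquad \delta_c\triangleq\eta\nu_c^2=c^2\,\frac{\eta\log^2(1/\eta)}{(2\kappa l)^2},$$
so that $e^{-\kappa l\nu_c}=\eta^{c/2}$. Let $\mathcal W_c$ be the set of wings that satisfy Assumption III.1 and whose six aerodynamic coefficients have $L^\infty$ norm at most $\delta_c$.

**Theorem III.2.** *Fix $c>0$ and gains $k_1,k_2>0$ in (3). For all sufficiently small $\eta$, the following statements hold.*

- **(1a)** *If $c<1$, the law (3) exponentially stabilizes every wing of $\mathcal W_c$.*
- **(1b)** *If $c>1$, there are three wings in $\mathcal W_c$ such that every linear tip controller leaves a growing mode in at least one of them.*
- **(2a)** *If $c<2$, each structure admits a finite-dimensional tip controller that exponentially stabilizes all wings of $\mathcal W_c$ having that structure.*
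- **(2b)** *If $c>2$, the three wings in (1b) can be chosen with the same structure.*
- **(3a)** *If $c<4$, each wing of $\mathcal W_c$ is exponentially stabilized by some finite-dimensional tip controller.*
- **(3b)** *If $c>4$, there are a wing in $\mathcal W_c$ and an initial state whose energy grows exponentially for every input $u\in L^2_{\rm loc}(\mathbb R_+;\mathbb R^2)$.*

The three margins are thus asymptotic to $\delta_1$, $\delta_2=4\delta_1$, and $\delta_4=16\delta_1$.

The idea behind the proofs is as follows. A torsional mode of frequency $\nu$ flutters when $\beta_\phi>\eta\nu^2$, and a layered structure can attenuate it by $\tau=e^{-\kappa l\nu}$ between root and tip. The three thresholds correspond to $\tau=\eta^{1/2}$, $\tau=\eta$, and $\tau=\eta^2$.

## IV. Well-Posedness and Spanwise Estimates

### A. Well-posedness

**Lemma IV.1.** *Any wing in closed loop with (4) generates an analytic semigroup on $\mathcal H=V\times H\times\mathbb C^{\dim x_K}$. Its spectrum in $\overline{\mathbb C}_+$ consists of finitely many eigenvalues of finite algebraic multiplicity. If there are none, it is exponentially stable.*

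**Proof.** Take $\mathcal V=V\times V\times\mathbb C^{\dim x_K}$. At $X=(q,v,x_K)$, the form of $-\mathcal A$ has real part at least
$$\eta\|v\|_V^2-C'\|X\|_{\mathcal H}\|X\|_{\mathcal V},$$
with $C'$ depending on the closed loop. Thus (F2) applies.

For $\operatorname{Re}s>-1/(C_0\eta)$, each $K_j+sD_j$ is coercive. After eliminating $v$, all the other terms of $s-\mathcal A:\mathcal V\to\mathcal V'$ are compact. This operator is therefore Fredholm of index zero. The analytic Fredholm theorem and (F2) give the remaining claims. ∎

### B. Energy estimates

Fix $\nu_*>0$ such that $2\nu_*^2\|q\|^2\le\|q\|_V^2$ for all structures. Let $k,g\ge0$ and $\epsilon\in[0,1]$, and let $\Pi$ be a real orthogonal projection in $H_j$. Consider
$$\tilde P(s)=P_j(s)+k(s+\epsilon)B_jB_j^T+gs\Pi .$$
For $s\in\overline{\mathbb C}_+$ and $w=\tilde P(s)q$, direct computation gives
$$
\begin{aligned}
\operatorname{Re}s\,\|q\|^2+\eta\|q\|_V^2+k|q(l)|^2+g\|\Pi q\|^2&\le\operatorname{Re}\big(\langle w,\bar q\rangle/s\big)&&(s\ne0),&&(7)\\
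\tfrac12\|q\|_V^2&\le\operatorname{Re}\langle w,\bar q\rangle&&(|s|\le\nu_*),&&(8)\\
\|q\|_V^2+k\epsilon|q(l)|^2-\nu^2\|q\|^2&=\operatorname{Re}\langle w,\bar q\rangle&&(s=\mathrm i\nu).&&(9)
\end{aligned}
$$
By (7), (8), and the Lax–Milgram lemma, $\tilde P(s)$ is invertible on $\overline{\mathbb C}_+$, with
$$|1+s|\,\|\tilde P(s)^{-1}\|_{V_j'\to V_j}\le C/\eta.\tag{10}$$

### C. The maximal trapping rate

For a measurable pair $(a,b)$ with values in $\mathcal R$, write $A=\begin{pmatrix}0&a\\-b&0\end{pmatrix}$.

**Lemma IV.2.**

*(i) Suppose that $Y'=(\nu A+E)Y+F$ on $[0,l]$, with $\nu\ge0$ and $\|E\|_\infty\le C$. Then, for $y_0\in\{0,l\}$,*
$$\|Y\|_\infty\le Ce^{\kappa l\nu}\big(|Y(y_0)|+\|F\|_{L^1}\big).$$

*(ii) There are $L>0$ and an $L$-periodic piecewise constant pair $(a_\circ,b_\circ)$ with values in $\mathcal R$ such that the solution of $Y'=AY$ with $Y(0)=(0,1)$ satisfies $Y(L)=-e^{-\kappa L}Y(0)$.*

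**Proof.** A real solution $Y=r(\sin\vartheta,\cos\vartheta)$ of $Y'=\nu AY$ satisfies
$$\vartheta'=\nu(a\cos^2\vartheta+b\sin^2\vartheta),\qquad(\log r)'=\nu(a-b)\sin\vartheta\cos\vartheta.$$
By (6), the function $\Psi(\vartheta)=\int_0^\vartheta\Upsilon_\kappa$ is $\pi$-periodic, and
$$(\log r-\Psi(\vartheta))'\le\kappa\nu.\tag{11}$$
The forward propagator over a distance $t$ therefore has norm at most $Ce^{\kappa\nu t}$. It is a $2\times2$ matrix of determinant one, so its inverse has the same norm. Duhamel's formula and Gronwall's inequality yield (i).

The maximum in (6) is attained at a vertex of $\mathcal R$, and the four vertices give real-analytic functions of $\vartheta$. Hence there is a piecewise constant $\pi$-periodic maximizer. Use it with $\nu=1$ and $\vartheta(0)=0$. The angle increases and reaches $\pi$ at some $L>0$, the resulting coefficients are $L$-periodic, and equality holds in (11). Thus $Y(L)=-e^{\kappa L}Y(0)$.

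Reflect the coefficients by $x\mapsto-x$. The solution $(-Y_1(-x),Y_2(-x))$ of the reflected system proves (ii). ∎

### D. Estimates from the tip

Let $\Omega\triangleq\{s:0\le\operatorname{Re}s\le\sqrt\eta,\ |s|\le\Lambda^{3/2}\}$. The next lemma shows that on $\Omega$ only torsion can be trapped by a power of $\eta$.

**Lemma IV.3.** *Let $s\in\Omega$, $u\in\mathbb C$, and $w\in H_j$.*

*(i) If $P_1(s)f=w+B_1u$, then $\|f\|\preceq\|w\|+|u|+|f(l)|$.*

*(ii) If $P_2(s)h=mh+w+B_2u$ with $\|m\|_\infty\le1$, then $\|h\|\le Ce^{\kappa l|s|}(\|w\|+|u|+|h(l)|)$.*

**Proof.** For (i), put $M=(1+s\eta_\omega)EIf''$. Then $M''=\rho(w-s^2f)$, $M(l)=0$, and $M'(l)=-u$. With $\sigma=\Lambda^{3/4}$, the vector
$$(f,\ f'/\sigma,\ M/\sigma^2,\ M'/\sigma^3)$$
solves a first-order system whose matrix is $O(\sigma)$. Its propagators are at most $e^{C\sigma}\preceq1$.

The only tip datum still to be bounded is the slope. Write $f=f_0-f'(l)f_1$, where $f_1$ solves the homogeneous equation with tip data $(f,f',M,M')=(0,-1,0,0)$. Then
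$$\|f_0\|_\infty\preceq\|w\|+|u|+|f(l)|,\qquad\|f_1\|_\infty\preceq1.$$
Replace $s^2$ by $-|s|^2$ and $\eta_\omega$ by $0$. Since $|s^2+|s|^2|=2|s|\operatorname{Re}s$, this changes the matrix, and hence $f_1$, by $\preceq\sqrt\eta$. The modified solution obeys
$$\tilde f_1(y)=l-y+|s|^2\int_y^l\frac{\xi-y}{EI(\xi)}\int_\xi^l(\zeta-\xi)\rho(\zeta)\tilde f_1(\zeta)\,d\zeta\,d\xi .$$
This Volterra equation has a nonnegative kernel, so $\tilde f_1(0)\ge l$. Consequently $|f_1(0)|\ge l/2$. The condition $f(0)=0$ now gives $|f'(l)|\le2|f_0(0)|/l$, which proves (i).

For (ii), put $\nu=\max(1,|s|)$ and $Y=(h,(1+s\eta_\phi)GJh'/\nu)$. Then $Y(l)=(h(l),u/\nu)$, and Lemma IV.2(i) applies with $F=(0,-bw/\nu)$. Indeed, the nonzero entries of $E$ are
$$\nu a\big((1+s\eta_\phi)^{-1}-1\big),\qquad b(s^2+\nu^2-m)/\nu,\tag{12}$$
and both are bounded. ∎

## V. Stability Assessment

### A. A small-gain criterion

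The first two designs control bending and torsion separately. Regard the aerodynamic terms as distributed loads $w_j$. We say that loop $j$ has *response* $R_j$ if, for $s\in\overline{\mathbb C}_+$, its exponential solutions under the load $e^{st}w_j$ satisfy $q_j=R_j(s)w_j$, with zero controller state when $w_j=0$.

**Lemma V.1.** *If $\delta_c\|R_1\|_*\to0$ and $\limsup\delta_c\|R_2\|_*<1$, the closed loop is exponentially stable for all aerodynamic coefficients bounded by $\delta_c$.*

**Proof.** The displacements $(f,h)$ of an eigenvector with eigenvalue in $\overline{\mathbb C}_+$ satisfy
$$\|f\|\le C\delta_c\|R_1\|_*(\|f\|+\|h\|),\qquad \|h\|\le\delta_c\|R_2\|_*(\|h\|+C\|f\|).\tag{13}$$
The first inequality gives $\|f\|\le o(1)\|h\|$, and the second then gives $h=0$. The eigenvector therefore vanishes, and Lemma IV.1 applies. ∎

### B. Margin of the PD law

**Lemma V.2.** *For fixed $k_j>0$, let $R_j=(P_j+k_j(s+\epsilon_j)B_jB_j^T)^{-1}$. Then, for every fixed $d\in(0,1)$,*
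$$\|R_1\|_*\le\frac{C}{\eta\Lambda^3},\qquad\|R_2\|_*\le\frac{1+o(1)}{\delta_d}.$$

**Proof.** By (10), it suffices to take $s=\mathrm i\nu$. The range $|\nu|\le\nu_*$ is covered by (8).

For $|\nu|\ge\nu_*$ and $q=R_j(\mathrm i\nu)w$, (7) gives
$$\eta\|q\|_V^2+k_j|q(l)|^2\le\|w\|\|q\|/|\nu|.\tag{14}$$
Inserting this in (9) yields
$$|\nu|\,\|q\|\le\Big(\frac1{\eta\nu^2}+C\Big)\|w\|.\tag{15}$$
If also $|\nu|\le\Lambda^{3/2}$, apply Lemma IV.3 with $u=-k_j(\mathrm i\nu+\epsilon_j)q(l)$. Writing $E_1=1$ and $E_2=e^{\kappa l|\nu|}$, we obtain from (14)
$$\|q\|\preceq E_j\big(\|w\|+\sqrt{\|w\|\|q\|}\big),\qquad\text{hence}\qquad\|q\|\preceq E_j^2\|w\|.\tag{16}$$
For bending, use (16) up to $|\nu|=\Lambda^{3/2}$ and (15) beyond. For torsion, use (16) up to $|\nu|=\nu_d$, where $E_2^2\le\eta^{-d}$, and (15) beyond. ∎

**Proof of (1a).** Choose $d\in(c,1)$. Since $\delta_c/\delta_d=(c/d)^2<1$, Lemmas V.1 and V.2 apply. ∎

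The disturbance estimates of [1, Sec. V-B] rely only on exponential stability. They therefore extend, with different constants, to all wings covered by (1a).

For comparison, the margin does not degenerate on a homogeneous structure.

**Proposition V.3.** *Fix constant $\rho,EI,I_w,GJ$ and gains $k_1,k_2>0$. There is $\delta>0$, independent of small $\eta$, such that (3) is exponentially stabilizing whenever the aerodynamic coefficients are bounded by $\delta$.*

**Proof.** The uniform string and the uniform beam [15] are exponentially stable under tip velocity feedback without internal damping. Hence $R^0=(s^2+K_j+k_jsB_jB_j^T)^{-1}$ satisfies
$$|\nu|\,\|R^0(\mathrm i\nu)\|+\|R^0(\mathrm i\nu)\|_{H_j\to V_j}\le C.$$
By transposition, $\|R^0(\mathrm i\nu)\|_{V_j'\to H_j}\le C$ as well.

For $q=R_j(\mathrm i\nu)w$, write $q=R^0(w-\mathrm i\nu D_jq-k_j\epsilon_jB_jq(l))$. When $\nu_*\le|\nu|\le\eta^{-1/2}$, (14) gives
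$$\|q\|\le C\|w\|/|\nu|+C\big(\|w\|\|q\|/|\nu|\big)^{1/2},$$
so $|\nu|\|q\|\le C\|w\|$. Together with (8) and (15), this proves $\|R_j\|_*\le C$. The conclusion follows from (13) with a small fixed $\delta$ in place of $\delta_c$. ∎

### C. Control of a known structure

Fix $c<d<2$. We will use the tip torque to imitate a distributed damper acting on the low torsional modes.

Let $e_n$ be real orthonormal eigenfunctions of $K_2$, with eigenvalues $\mu_n^2$. By the min-max principle, $O(\Lambda)$ of them have $\mu_n\le\nu_d$. Let $S$ be the operator having these as columns, and set
$$\Pi=SS^T,\qquad g=\eta\Lambda^3,\qquad R=P_2^{-1},\qquad R_g=(P_2+gs\Pi)^{-1}.$$

**Lemma V.4.** *One has $\|R_g\|_*\le(1+o(1))/\delta_d$.*

**Proof.** Let $q=R_g(\mathrm i\nu)w$. Since $\eta K_2+g\Pi\ge\delta_d$, (7) gives $|\nu|\|q\|\le\|w\|/\delta_d$. This suffices for $|\nu|\ge\nu_d/2$.

For $\nu_*\le|\nu|\le\nu_d/2$, (7) and (9) give
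$$\|\Pi q\|^2\le\frac{\|w\|\|q\|}{g|\nu|},\qquad\|(1-\Pi)q\|^2\le\frac14\|q\|^2+\frac{\|w\|\|q\|}{\nu_d^2}.$$
Adding them yields $|1+\mathrm i\nu|\|q\|\le C\|w\|/g$, and $1/g=o(1/\delta_d)$. The remaining frequencies are covered by (8). ∎

The next lemma replaces low-mode loads by causal tip torques and bounds the resulting error.

**Lemma V.5.** *There is a row $\Phi$ with entries in $\mathbb A$, of size $O(1/|s|)$ at infinity for fixed $\eta$, such that $\Xi\triangleq R(S-B_2\Phi)$ satisfies $\|\Xi\|_*\preceq\eta^{-d/2}$.*

**Proof.** Let $h_s$ solve
$$(GJh_s')'=s^2I_wh_s,\qquad h_s(0)=0,\qquad(GJh_s')(0)=1,$$
and put $\theta(s)=(GJh_s')(l)$. Both are entire in $s$, and $(s^2+K_2)h_s=\theta(s)B_2$. Lemma IV.2(i), with $\eta_\phi=m=0$ in (12), gives
$$\|h_s\|_V+|\theta(s)|\le Ce^{\kappa l|s|}\qquad(|\operatorname{Re}s|\le1).$$

Fix $n$ with $\mu_n\le\nu_d$. For $p=\pm\mathrm i\mu_n$ we have $\theta(p)=0$ and $e_n=t_nh_p$, where $t_n=\mu_n^2\int I_we_n=O(\Lambda^2)$. With $F(\sigma)=\exp(\sigma^2-\Lambda^2\sigma)$, define
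$$\xi_n(s)=\sum_{p=\pm\mathrm i\mu_n}\frac{e_n-t_nF(s-p)h_s}{2p(s-p)},\qquad
\varphi_n(s)=\sum_{p=\pm\mathrm i\mu_n}\frac{t_nF(s-p)\theta(s)}{2p(s-p)}.$$
Each summand is entire, $\varphi_n$ is real on the real axis, and
$$(s^2+K_2)\xi_n=e_n-\varphi_nB_2.\tag{17}$$
Because $|s|\le\nu_d+|s-p|$, the Gaussian decay of $F$ on vertical lines gives, for $|\operatorname{Re}s|\le1$,
$$|t_nF(s-p)|\big(\|h_s\|_V+|\theta(s)|\big)\preceq\eta^{-d/2}e^{-\Lambda^2\operatorname{Re}s-|s-p|}.\tag{18}$$

We bound $\xi_n$ on $\mathrm i\mathbb R$ by (18), noting that $|p|\ge\nu_*$. Inside the disc $|s-p|\le\Lambda^{-2}$, we apply the maximum principle to the corresponding summand. For $|s|\ge2\nu_d$, we use that the terms containing $e_n$ sum to $e_n/(s^2+\mu_n^2)$. The result is
$$|1+s|\,\|\xi_n(s)\|_V\preceq\eta^{-d/2}\qquad(s\in\mathrm i\mathbb R).\tag{19}$$

The function $\varphi_n$ need not be bounded in $\mathbb C_+$, so we keep only its causal part
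$$\Phi_n(s)=\frac1{2\pi\mathrm i}\int_{-1-\mathrm i\infty}^{-1+\mathrm i\infty}\frac{\varphi_n(\sigma)}{s-\sigma}\,d\sigma .$$
By (18), $\Phi_n\in\mathbb A$ and $\Phi_n=O(1/|s|)$. On $\mathrm i\mathbb R$, Cauchy's formula expresses $\varphi_n-\Phi_n$ as an integral over $\operatorname{Re}\sigma=1$. There (18) contains the factor $e^{-\Lambda^2}$, so $|\varphi_n-\Phi_n|\le\eta$ on $\mathrm i\mathbb R$.

Finally, (17) gives
$$R(e_n-\Phi_nB_2)=\xi_n-sRD_2\xi_n+(\varphi_n-\Phi_n)RB_2 .$$
Since $\|D_2\|_{V_2\to V_2'}\le C_0\eta$, (10) and (19) give the required bound for each of the $O(\Lambda)$ columns of $\Xi$. ∎

**Proof of (2a).** Use (3) for bending. For torsion, define
$$G=B_2^TRB_2,\qquad\Theta=gs(1-gsS^TR_gS),\qquad Q=\Phi\Theta\Phi^T.$$
By (10) and Lemma V.5, both $G$ and $Q$ belong to $\mathbb A$. The internal-model law $u_2=-Q(z_2-Gu_2)$ has response
$$R_Q=R-RB_2QB_2^TR=R-(RS-\Xi)\,\Theta\,(S^TR-\Xi^T).$$
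The resolvent identity $R-R_g=gsR\Pi R_g=gsR_g\Pi R$ gives $RS\Theta=gsR_gS$ and $\Theta S^TR=gsS^TR_g$. Expanding, we find
$$R_Q=(1+gs\Xi S^T)\,R_g\,(1+gsS\Xi^T)-gs\,\Xi\Xi^T.$$
Therefore
$$\|R_Q\|_*\le(1+g\|\Xi\|_*)^2\|R_g\|_*+g\|\Xi\|_*^2 .$$
As $d<2$, both $g\|\Xi\|_*\preceq\eta^{1-d/2}$ and $\delta_cg\|\Xi\|_*^2\preceq\eta^{2-d}$ tend to zero. Lemma V.4 thus yields
$$\delta_c\|R_Q\|_*\le(c/d)^2+o(1).$$

For fixed $\eta$, use (F1) to replace $Q,G$ by rational approximations $\tilde Q,\tilde G$, each realized with a Hurwitz matrix. The resulting controller has the form (4), with $k_2=0$. Its response is $R_Q$ with $Q$ replaced by $\tilde Q/(1+\tilde Q(G-\tilde G))$. By (10), the change in $\|\cdot\|_*$ can be made arbitrarily small. When $w_2=0$, the inputs of both blocks vanish, and so do their states. Lemma V.1 concludes the proof. ∎

### D. Control of a fully known wing

**Lemma V.6.** *Let $c<4$, consider a wing of $\mathcal W_c$, and let $s\in\overline{\mathbb C}_+$. If $q\in V$ satisfies $q(l)=0$ and either $\mathcal P(s)q=0$ or $\mathcal P(s)^Tq=0$, then $q=0$.*

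**Proof.** Suppose that $q=(f,h)$ has $\|q\|=1$. Put $w=\mathcal M(s)q$ or $w=\mathcal M(s)^Tq$, as appropriate, so that $\|w\|\le C\delta_c|1+s|$.

By (8), $|s|>\nu_*$. Then (7), together with the equation paired with $\bar q$, gives
$$\operatorname{Re}s+\eta\|q\|_V^2\le C\delta_c,\qquad|s|^2\le(1+C_0\eta|s|)\|q\|_V^2+C\delta_c|s|.\tag{20}$$
Hence $|s|\le C\Lambda$ and $s\in\Omega$.

Lemma IV.3(i) gives $\|f\|\preceq\eta$, so $\|h\|\to1$. Apply Lemma IV.3(ii) with $m=\alpha_\phi+s\beta_\phi$ and with the coupling to $f$ as the load. It gives $1\preceq e^{\kappa l|s|}\eta^2$, that is,
$$|s|\ge(1-o(1))\nu_4 .$$
On the other hand, $\|f\|\to0$ and $|s|\to\infty$ imply $|\langle w,\bar q\rangle|\le(1+o(1))\delta_c|s|$. By (7), $\|q\|_V^2\le(1+o(1))\nu_c^2$. The second inequality of (20) then gives $|s|\le(1+o(1))\nu_c$, which contradicts $c<4$. ∎

**Proof of (3a).** We use the standard spectral decomposition [16]. Let $\mathcal A$ be the generator for $u=0$. By Lemma IV.1, the Riesz projection for its spectrum in $\overline{\mathbb C}_+$ has finite rank. It acts on $\mathcal V'$ because the resolvent does. It splits the plant into a real finite-dimensional part $(A_+,B_+,C_+)$ and a stable part, whose transfer matrix $G_-$ has entries in $\mathbb A$ by (F2).

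A right eigenvector of $A_+$ has the form $(q,sq)$ with $\mathcal P(s)q=0$, and its output is $q(l)$. A left eigenvector is a functional
$$(q,v)\mapsto\ell_0(q)+\langle v,\psi\rangle,\qquad\psi\in V,$$
that annihilates $(s-\mathcal A)\mathcal V$. Testing on $(0,v)$ shows that $\psi\ne0$, and testing on $(q,sq)$ shows that $\mathcal P(s)^T\psi=0$. Its value on the input vector $(0,Bu)$ is $\psi(l)^Tu$.

By Lemma V.6 and the Hautus test, $(A_+,B_+,C_+)$ is controllable and observable. Choose an observer-based stabilizer for it. Let $W$ be the resulting stable transfer matrix from an additive measurement error to $u$. By (F1), there is a stable, strictly proper, rational $\tilde G$ with
$$\sup_{\overline{\mathbb C}_+}\|W(G_--\tilde G)\|<1.$$
Realize it with a Hurwitz matrix and feed the stabilizer with $z-\tilde Gu$.

A closed-loop eigenvector with eigenvalue $s\in\overline{\mathbb C}_+$ satisfies $u=W(G_--\tilde G)u$, so $u=0$. The stable plant part, the block $\tilde G$, and the stabilized finite-dimensional loop are then unforced, so their components vanish. Lemma IV.1 applies. ∎

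## VI. Sharpness Assessment

### A. A layered wing

Fix $1<d<c$ and write
$$\nu=\nu_d,\qquad\delta=\delta_c,\qquad\tau=e^{-\kappa l\nu}=\eta^{d/2},\qquad r=\eta/\nu .$$
Take $\rho,EI$ constant, $\eta_\omega=\eta_\phi=\eta$, and $\beta_\phi=\delta$. Set the other aerodynamic coefficients to zero.

Let $N$ be the integer with $1\le\nu l-NL<L+1$. In the variable $x=\nu y$, take $(a,b)=(a_\circ,b_\circ)$ on $[0,NL]$ and $(a,b)=(a_-,b_-)$ on the tip segment $J=(NL,\nu l]$. This *reference wing* belongs to $\mathcal W_c$ and has $O(\Lambda)$ layers.

For complex $|\zeta|<3r$, put $\mu=(1+\zeta)\nu$. Let $s=s(\zeta)$ be the root near $\mathrm i\nu$ of
$$s^2-\delta s=-\mu^2(1+\eta s).\tag{21}$$
It is holomorphic in $\zeta$, and
$$\operatorname{Re}s=\tfrac12(\delta_c-\delta_d)+O(\eta)>0 .$$
By (21), the torsion equation at $s$ becomes
$$dY/dx=(1+\zeta)AY,\qquad Y=(h,\ GJh_y/\mu).\tag{22}$$
Let $Y(x,\zeta)$ be its solution with $Y(0,\zeta)=(0,1)$.

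**Lemma VI.1.** *One has $|Y(NL,0)|\le C\tau$. Moreover, there is a fixed real vector $v\ne0$ such that, uniformly for $r<|\zeta|<3r$,*
$$Y(NL,\zeta)=\Gamma(\zeta)\,(v+o(1)),\qquad|\Gamma(\zeta)|\asymp r/\tau .$$

**Proof.** The propagator over one period has determinant one. By Lemma IV.2(ii), near $\zeta=0$ it has simple holomorphic eigenvalues $\lambda_\pm(\zeta)$ with $\lambda_\pm(0)=-e^{\pm\kappa L}$. Decompose $(0,1)=v_+(\zeta)+v_-(\zeta)$ along its eigenspaces. Then $v_+(0)=0$, and $v\triangleq v_+'(0)$ is real.

At $\zeta=0$,
$$\frac d{dx}\det(\partial_\zeta Y,Y)=aY_2^2+bY_1^2>0.$$
Since $Y_1(L,0)=0$, it follows that $\partial_\zeta Y_1(L,0)\ne0$. But $Y_1(L,\zeta)$ is the first component of $(\lambda_+-\lambda_-)v_+$. Hence $v\ne0$.

Now $Y(NL,\zeta)=\lambda_+^Nv_++\lambda_-^Nv_-$, and $|\lambda_\pm^N|\asymp\tau^{\mp1}$ because $Nr\to0$. As $\tau^2/r=\nu\eta^{d-1}\to0$, the claims hold with $\Gamma=\zeta\lambda_+^N$. ∎

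### B. Three wings without a common linear controller

**Proof of (1b) and (2b).** We define wings $m=0,1,2$ by modifying the reference wing on $J$ only.

- For (1b), put $\varepsilon=1/\Lambda$ and $(a,b)=(a_-,b_-)+m\varepsilon(a_+-a_-,\,b_+-b_-)$.
- For (2b), choose $d\in(2,c)$, keep the structure, and put $\alpha_\phi=m\eta$ and $\varepsilon=\eta/\nu^2$. In (22), this multiplies $b$ by $1+m\eta/(\mu^2(1+\eta s))$.

All these wings belong to $\mathcal W_c$. In both cases
$$\frac{\tau^2}{\varepsilon r}\to0.\tag{23}$$
Also, the coefficients of (22) on $J$ have the form
$$(a_m,b_m)=(a_-,b_-)+m\varepsilon(1+o(1))(\hat a,\hat b),$$
where $(\hat a,\hat b)$ is fixed, nonnegative, and nonzero.

*Separation of the tip data.* Let $Y^m$ be the solution for wing $m$, and put $Z_m(\zeta)=Y^m(\nu l,\zeta)$. Differentiating the determinant gives
$$\Delta_{mn}\triangleq\det(Z_m,Z_n)=(1+\zeta)\int_J\big[(a_m-a_n)Y_2^mY_2^n+(b_m-b_n)Y_1^mY_1^n\big]dx .$$
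On the annulus $r<|\zeta|<3r$, Lemma VI.1 gives $Y^m=\Gamma(U+o(1))$ on $J$. Here $U$ is the real solution with constant coefficients $(a_-,b_-)$ and $U(NL)=v$. Since $1\le|J|<L+1$, both $\int_JU_1^2$ and $\int_JU_2^2$ are $\asymp1$. Thus, on the annulus,
$$|Z_m|\le Cr/\tau,\qquad|\Delta_{mn}|\asymp\varepsilon(r/\tau)^2\quad(m\ne n).\tag{24}$$
At the center, $|Z_m(0)|\le C\tau$.

*Reduction to a scalar condition.* Suppose that a controller (5) leaves no growing mode in any of the three wings. Their bending equations are identical and decoupled, and give $z_1=G_1(s)u_1$ with $G_1=B_1^TP_1^{-1}B_1$ holomorphic in $\mathbb C_+$. Their torsional tip data are
$$(z_2,u_2)=t\,\big(Z_{m,1},\ (1+\eta s)\mu Z_{m,2}\big),\qquad t\in\mathbb C.$$
Substitution in (5) gives a $2\times2$ system for $(u_1,t)$. Its determinant is linear in $Z_m$, so it equals $\chi_m=\Sigma Z_m$ for a holomorphic row $\Sigma(\zeta)$ independent of $m$. By hypothesis, no $\chi_m$ vanishes in $|\zeta|<3r$.

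*Application of Schottky's theorem.* The identity $\Delta_{12}Z_0-\Delta_{02}Z_1+\Delta_{01}Z_2=0$ shows that
$$F\triangleq\frac{\chi_0\Delta_{12}}{\chi_1\Delta_{02}}=1-\frac{\chi_2\Delta_{01}}{\chi_1\Delta_{02}}$$
is holomorphic on the annulus and omits $0$ and $1$. Exchanging wings $0$ and $1$ replaces $F$ by $1/F$, so we may assume $|F(2r)|\le1$.

Apply (F3) along a chain of discs of radius $r$ centered on the circle $|\zeta|=2r$. The number of discs needed does not depend on $r$. Hence $|F|\le C$ on this circle, and (24) gives $|\chi_0|\le C|\chi_1|$ there.

Solving $\Sigma Z_0=\chi_0$ and $\Sigma Z_1=\chi_1$ by Cramer's rule, we obtain
$$|\Sigma/\chi_1|\le\frac{C\tau}{\varepsilon r}\qquad(|\zeta|=2r).$$
The row $\Sigma/\chi_1$ is holomorphic in the whole disc, so the same bound holds at the center. Therefore
$$1=\frac{\Sigma(0)}{\chi_1(0)}\,Z_1(0)\le\frac{C\tau^2}{\varepsilon r},$$
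which contradicts (23). ∎

### C. A wing that no tip input can stabilize

In the last construction, the aerodynamic coupling passes part of the trapped mode through the bending equation so that it cancels the mode's torsional tail exactly.

**Proof of (3b).** Choose $d\in(4,c)$ and start from the reference wing. Put $s=s(0)$, so that $\operatorname{Re}s=(\delta_c-\delta_d)/2>0$ and $|s|=\nu$. Set $\gamma_\omega=\delta$.

We will choose $\gamma_\phi,\alpha_\omega,\beta_\omega$ so that $\mathcal P(s)^T\psi=0$ for some nonzero $\psi\in V$ with $\psi(l)=0$. By (21), this equation reads
$$
\begin{aligned}
(1+\eta s)\big(EI\psi_1''''-\nu^2\rho\psi_1\big)&=sI_w\gamma_\phi\psi_2,\\
-(1+\eta s)\big((GJ\psi_2')'+\nu^2I_w\psi_2\big)&=\rho(\alpha_\omega+s\beta_\omega)\psi_1,
\end{aligned}\tag{25}
$$
with $\psi_1''(l)=\psi_1'''(l)=(GJ\psi_2')(l)=0$.

*Torsional component.* The function $h(y)=Y_1(\nu y,0)$ solves $(GJh')'+\nu^2I_wh=0$. Let $\psi_2$ be its product with a fixed smooth function of $\nu(l-y)$, equal to $1$ for $l-y\ge1/\nu$ and to $0$ for $l-y\le1/(2\nu)$.

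The transition takes place in the tip segment, where $GJ$ is constant. By Lemma VI.1, the residual
$$r_2=-(GJ\psi_2')'-\nu^2I_w\psi_2$$
is supported in the transition interval and satisfies $|r_2|\le C\nu^2\tau$.

*Bending component.* Let $\sigma=(\nu^2\rho/EI)^{1/4}$ and
$$f(y)=\sinh\sigma(l-y)+\sin\sigma(l-y).$$
Then $EIf''''=\nu^2\rho f$ and $f(l)=f''(l)=f'''(l)=0$. The Taylor series shows that $f(y)\ge2\sigma(l-y)$.

Fix $x_0>0$ such that $Y_1(x,0)>0$ on $[x_0,2x_0]$. Let $\tilde f$ be the product of $f$ with a fixed smooth function of $\nu y$, equal to $0$ for $\nu y\le x_0$ and to $1$ for $\nu y\ge2x_0$. The real residual
$$r_1=EI\tilde f''''-\nu^2\rho\tilde f$$
is supported where $x_0\le\nu y\le2x_0$, and $|r_1|\le C\nu^4e^{\sigma l}\preceq1$.

*Coupling coefficients.* Define
$$\psi_1=\frac{s\sqrt\tau}{1+\eta s}\,\tilde f,\qquad
\gamma_\phi=\frac{\sqrt\tau\,r_1}{I_w\psi_2},\qquad
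\alpha_\omega+s\beta_\omega=\frac{(1+\eta s)\,r_2}{\rho\psi_1},$$
where the last two quotients are set to zero outside the supports of $r_1$ and $r_2$. Then (25) and all the boundary conditions hold, and $\psi(l)=0$.

The coefficient $\gamma_\phi$ is real. Since $\operatorname{Im}s\to\infty$ and $\operatorname{Re}s\to0$, the last equation determines real $\alpha_\omega,\beta_\omega$ bounded by a constant times the modulus of its right-hand side.

We have $\psi_2\ge1/C$ on the support of $r_1$, and $|\psi_1|\ge\sqrt\tau$ on the support of $r_2$. Hence
$$\|\gamma_\phi\|_\infty+\|\alpha_\omega\|_\infty+\|\beta_\omega\|_\infty\preceq\sqrt\tau=\eta^{d/4}.$$
As $d>4$, the wing belongs to $\mathcal W_c$.

*Growth under every input.* Along a weak solution, put $\ell(t)=\langle\dot q+sq+\mathcal Dq,\psi\rangle$. This is a nonzero continuous functional of the state. Since $\psi(l)=0$ and $\mathcal P(s)^T\psi=0$,
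$$\dot\ell=\langle s\dot q-\mathcal Kq,\psi\rangle+\psi(l)^Tu=s\ell .$$
Choose a real initial state with $\ell(0)\ne0$. Whatever the input, its energy is bounded below by a positive multiple of $e^{(\delta_c-\delta_d)t}$. This completes the proof of Theorem III.2. ∎

## VII. Conclusion

The worst-case aerodynamic margins of the wing model of [1] have been determined under Assumption III.1 in the limit of small damping. The $O(\eta)$ condition of [1] can be relaxed by a factor of order $\log^2(1/\eta)$, and by no more. The PD law is asymptotically optimal among linear time-invariant tip controllers that serve the whole class. Exact knowledge of the wing, combined with arbitrary tip inputs, gains precisely a factor of 16.

These results are asymptotic. The extremal wings depend on $\eta$ and use a destabilizing pitch-rate coefficient, and no bound on the order of the controllers has been obtained. Statements (1b) and (2b) do not cover adaptive or nonlinear feedback, for which only the limit (3b) has been established.
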